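# Uniform Mesh Independence of the Generalized Davidson Algorithm and Its Sharp Order

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kelley, Bernholc, Briggs, Hamilton, Lin and Yang proved that each fixed iterate of the discretized generalized Davidson algorithm converges to its infinite-dimensional counterpart. We give error estimates for the unrestarted algorithm with a fixed preconditioner. Over a fixed number of steps, with simple Ritz values and no breakdown, a stable discretization of order $p$ gives an error $O(h^p)$.

Our main result is uniform over all iterations. It concerns symmetric positive definite problems with a simple isolated lowest eigenvalue, a spectrally equivalent preconditioner, and a stable discretization that has order $p$ along a convergent exact iteration. In energy norms the error is $O(h^{p\alpha})$, up to a power of $|\log h|$. The exponent $\alpha$ is an explicit function of the condition number $\kappa$ of the shifted preconditioned operator. It equals $1$ for $\kappa\le2$, behaves like $1.5089/\sqrt\kappa$ for large $\kappa$, and cannot be increased. If that operator is a compact perturbation of a multiple of the identity, every order below $p$ holds.

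*Keywords:* Generalized Davidson Algorithm; Mesh Independence; Order of Convergence; Orthogonal Polynomials

## 1. Introduction

This paper determines how fast, and how uniformly, the generalized Davidson iteration for a discretized eigenvalue problem approaches the iteration for the underlying operator. Convergence of this kind is called mesh independence. It was established in [Kelley et al., 2020] for finitely many iterations and with no order of convergence.

We use the framework of that paper. Let $H$ be a real Hilbert space with subspaces $X\subset Y\subset H$. Let $A,M:X\to Y$ be linear, with the preconditioner $M$ bijective. A discretization consists of a finite-dimensional Hilbert space $H^h$, operators $A^h,M^h$ on it, and a linear map $E=E^h:Y\to H^h$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ in both $H$ and $H^h$.

**Algorithm 1** (Generalized Davidson). Given $t_{-1}\ne0$, for $k=0,1,2,\dots$:

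1. Set $V_k=\operatorname{Span}(t_{-1},\dots,t_{k-1})$.
2. Let $(\lambda_k,u_k)$ be the leftmost Ritz pair of $A$ on $V_k$, with $\|u_k\|=1$.
3. Set $r_k=(A-\lambda_k)u_k$ and $t_k=-M^{-1}r_k$.

The *exact* iteration starts from a unit vector $t_{-1}\in X$. The *discrete* iteration, marked by a superscript $h$, starts from $Et_{-1}$. If a residual vanishes, the iteration is stationary from then on. The signs of the Ritz vectors do not affect the spaces $V_k$.

We prove three results.

- Theorem 2.1 shows that, over a fixed number of steps, the iterates inherit the order of the discretization. It needs simple Ritz values and no breakdown, but no symmetry.
- Theorem 2.2, the main result, treats symmetric problems under Assumptions 1.1, 2.1 and 2.2. It bounds the error in energy norms over *all* iterations by $C\epsilon^{\alpha}|\log\epsilon|^\nu$, where $\epsilon$ is the consistency error.
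- Theorem 3.1 shows that the exponent $\alpha$ is the best possible.

### 1.1. Earlier Mesh-Independence Results

The model for this subject is the theorem of [Allgower et al., 1986] on Newton's method. For a stable discretization of order $p$, the discrete and exact Newton iterates differ by $O(h^p)$, with a constant independent of the iteration number.

For Algorithm 1, the consistency and stability conditions of [Kelley et al., 2020] are as follows.

**Assumption 1.1.** *As $h\to0$:*

1. *$\|A^hEz-EAz\|\to0$ for $z\in X$;*
2. *$(Ef,Eg)\to(f,g)$ for $f,g\in Y$;*
3. *$\|A^h((M^h)^{-1}Ef-EM^{-1}f)\|\to0$ for $f\in Y$;*
4. *the norms of $A^h(M^h)^{-1}$, $(M^h)^{-1}A^h$, $(A^h)^{-1}$ and $(M^h)^{-1}$ are bounded by a constant $M_S$.*

Their theorem supposes also that the first $K$ steps are well defined, with simple Ritz values and nonzero residuals. It concludes that, with consistent signs,

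$$
\|A^h(u_k^h-Eu_k)\|+|\lambda_k^h-\lambda_k|+\|r_k^h-Er_k\|\to0\qquad(0\le k\le K). \tag{1}
$$

They point out that, unlike the Newton theorem, this gives no order, and they name the preconditioner estimates as one obstacle. Our results show that the order does carry over for fixed $K$. They also show that the full analog of the Newton theorem fails in general, and they identify what replaces it in the symmetric case.

In § 2 we prove the estimates and compare them with other work. In § 3 we apply them to an integro-differential equation and prove sharpness.

## 2. Mesh Independence Theorems with Orders of Convergence

For $z,z'\in X$ define the consistency errors

$$
\eta_h(z)=\|A^hEz-EAz\|+\|A^h((M^h)^{-1}EMz-Ez)\|,
$$

$$
\chi_h(z,z')=\max_{f\in\{z,Az,Mz\}}|(Ef,Ez')-(f,z')|.
$$

Both tend to zero under Assumption 1.1. The second term of $\eta_h(z)$ is at most $M_S\|EMz-M^hEz\|$. Thus the usual truncation error of $M^h$ controls the contribution of the preconditioner.

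### 2.1. A Fixed Number of Iterations

**Theorem 2.1.** *Let Assumption 1.1 hold and let $\dim V_K=K+1$. Suppose that, for $k\le K$, the Ritz value $\lambda_k$ is real, algebraically simple, and strictly to the left of the other Ritz values on $V_k$. Let $\epsilon_K$ be the maximum of $\eta_h(z)+\chi_h(z,z')$ over $z,z'\in\{t_{-1},\dots,t_K\}$. Then, for small $h$ and suitable signs, the left side of (1) is at most $C_K\epsilon_K$.*

*Proof.* We follow the induction of [Kelley et al., 2020], using the basis $\{t_j\}$. Suppose that

$$
\|A^h(t_j^h-Et_j)\|=O(\epsilon_K)\qquad(-1\le j<k),
$$

which is trivial for $k=0$. Then $t_j^h=Et_j+O(\epsilon_K)$ and $A^ht_j^h=EAt_j+O(\epsilon_K)$, and these vectors are bounded by part 2 of Assumption 1.1. Hence the matrices with entries $(A^ht_j^h,t_i^h)$ and $(t_j^h,t_i^h)$ differ from their exact counterparts by $O(\epsilon_K)$.

The exact Gram matrix is nonsingular. By the implicit function theorem, the simple eigenvalue $\lambda_k$ of this pencil and its normalized eigenvector are locally Lipschitz functions of the entries. The eigenvalue remains real and leftmost.

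So $\lambda_k^h=\lambda_k+O(\epsilon_K)$. With a suitable sign, the coefficients of $u_k^h$ in the basis $\{t_j^h\}$ differ by $O(\epsilon_K)$ from those of $u_k$ in $\{t_j\}$. It follows that $u_k^h-Eu_k$, $A^h(u_k^h-Eu_k)$ and $A^hu_k^h-EAu_k$ are $O(\epsilon_K)$, and therefore so is $r_k^h-Er_k$. The identity

$$
A^h(t_k^h-Et_k)=-A^h(M^h)^{-1}(r_k^h-Er_k)+A^h\big((M^h)^{-1}EMt_k-Et_k\big)
$$

completes the induction. $\square$

### 2.2. All Iterations

For symmetric problems we use the energy inner product $\langle x,y\rangle=(Mx,y)$ and its norm $|x|$, with $M^h$ in place of $M$ on $H^h$. Let $\lambda_*$ be the infimum of the Rayleigh quotient of $A$, and set

$$
T=M^{-1}A,\qquad B=M^{-1},\qquad S=T-\lambda_*B,\qquad \rho_k=|t_k|.
$$

For $k\ge0$, $\rho_k=(M^{-1}r_k,r_k)^{1/2}$ is the preconditioned residual norm. The discrete quantities are defined in the same way, and $h=0$ stands for the exact problem.

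**Assumption 2.1** (Stability). *There are $c_0\ge1$ and $0<a\le b$ such that, for $h=0$ and all small $h>0$:*

1. *$A^h$ and $M^h$ are symmetric, $\|x\|^2\le c_0|x|^2$, and $c_0^{-1}|x|^2\le(A^hx,x)\le c_0|x|^2$;*
2. *the spectrum of $S^h$ lies in $\{0\}\cup[a,b]$, and $0$ is a simple eigenvalue.*

*Moreover, $\lambda_*^h\to\lambda_*$.*

For $h=0$, we regard $T,B,S$ as bounded self-adjoint operators on the energy completion of $X$, which embeds in $H$. Let $u_*$ span $\ker S$, with $\|u_*\|=1$.

**Assumption 2.2** (Consistency along the iteration). *The exact iteration satisfies $\lambda_k\to\lambda_*$. There are numbers $\epsilon=\epsilon(h)>0$, tending to zero, such that*

$$
\eta_h(z)\le\epsilon,\qquad \chi_h(z,z')\le\epsilon(|z|+|z'|)\qquad\text{for all }z,z'\in Z=\{u_k,t_{k-1}:k\ge0\}.
$$

This condition does not involve the discrete iterates. To see how it arises, suppose that $\eta_h(z)\le Ch^p\|z\|_W$ and $\chi_h(z,z')\le Ch^p\|z\|_W\|z'\|_W$ for a Sobolev norm $\|\cdot\|_W$. If $Z$ is bounded in a space smooth enough that interpolation gives $\|z\|_W\le C|z|^{1/2}$ on $Z$, then one can take $\epsilon=Ch^p$.

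Put $\kappa=b/a$. For $\kappa\le2$ let $\Lambda=1$. For $\kappa>2$ let $\Lambda>1$ be the solution of

$$
\min_{s>0}\frac{\cosh(\Lambda s)}{\sinh s}=\sqrt{\kappa-1}. \tag{2}
$$

The left side increases continuously and strictly from $1$ to $\infty$, so $\Lambda$ is well defined. Our exponent is

$$
\alpha=\alpha(\kappa)=1/\Lambda .
$$

From $\cosh2s=1+2\sinh^2s$ we get $\alpha(9)=1/2$. As $\kappa\to\infty$, $\alpha\sqrt\kappa\to\min_{y>0}(\cosh y)/y\approx1.5089$.

Choose the sign of $u_k^h$ to minimize $|u_k^h-Eu_k|$, and define

$$
\operatorname{err}_k=|u_k^h-Eu_k|+|(M^h)^{-1}(r_k^h-Er_k)|+|\rho_k^h-\rho_k|.
$$

**Theorem 2.2.** *Let Assumptions 1.1, 2.1 and 2.2 hold. There are constants $C,\nu$ such that, for all small $h$,*

$$
\sup_{k\ge0}\operatorname{err}_k\le C\epsilon^{\alpha}|\log\epsilon|^\nu, \tag{3}
$$

$$
\sup_{k\ge0}|\lambda_k^h-\lambda_k|\le
\begin{cases}C\epsilon,&\kappa<9,\\ C\epsilon^{2\alpha}|\log\epsilon|^{2\nu},&\kappa\ge9.\end{cases} \tag{4}
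$$

*If $S$ is a compact perturbation of a multiple of the identity, then for any $\kappa$ and every $\alpha'<1$,*

$$
\sup_{k\ge0}\operatorname{err}_k=O(\epsilon^{\alpha'}),\qquad \sup_{k\ge0}|\lambda_k^h-\lambda_k|=O(\epsilon). \tag{5}
$$

The two vector norms in (1) are at most $C\|M^h\|^{1/2}\operatorname{err}_k$. So the theorem also gives uniform bounds in those norms, with no loss when $\|M^h\|$ is bounded.

The proof first shows that errors grow by at most a fixed factor per step, however small the residuals are. This handles the first $O(\log K)$ of $K$ steps at a cost polynomial in $K$. A Schur complement then removes those steps. Modulo the discrete search space, the remaining errors obey a perturbed three-term recurrence, whose growth we bound by a polynomial inequality.

### 2.3. Preliminary Estimates

Until the end of § 2.5 the hypotheses of Theorem 2.2 are in force and $h$ is small. The positive constants $c,C$, and those in $O(\cdot)$, may depend on the constants in the assumptions and on the exact iteration. They never depend on $h$ or on an iteration index. Unless stated otherwise, orthogonality, distances and vector $O$-terms refer to the energy norm. We write $P_k$ for the orthogonal projection onto $V_k$, and $\Delta_k=\lambda_k-\lambda_*$.

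Since $\lambda_k^h\le\lambda_0^h\to\lambda_0$, the numbers $|u_k^h|$ and $|u_*^h|$ lie in $[c,C]$, and $\rho_k^h\le C$. The same holds for $h=0$.

**Lemma 2.1.** *In the exact and the discrete iterations, $t_k\perp V_k$ and $\lambda_{k+1}\le\lambda_k-c\rho_k^2$. There are $\gamma>0$ and $q\in(0,1)$ with the following property. If $\Delta_n\le\gamma$, then for $k\ge j\ge n$ and suitable signs,*

$$
c\rho_k^2\le\Delta_k\le C\rho_k^2,\qquad |u_k-u_*|\le C\rho_k,\qquad \rho_k\le Cq^{k-j}\rho_j, \tag{6}
$$

*and the steps $s_k=u_{k+1}-u_k$ satisfy*

$$
|s_k|\le C\rho_k,\qquad Ss_k=t_k-t_{k+1}+O(\rho_k^2). \tag{7}
$$

*Proof.* For $x\in V_k$ we have $\langle t_k,x\rangle=-(r_k,x)=0$. Since $T-\lambda_kB\le S\le b$, the bounded vector $y=u_k+t_k/b\in V_{k+1}$ satisfies $\langle(T-\lambda_kB)y,y\rangle\le-\rho_k^2/b$. This proves the first statement.

Next,

$$
Su_k=-t_k+\Delta_kBu_k. \tag{8}
$$

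Let $x$ be the component of $u_k$ orthogonal to $u_*$. Then $a|x|^2\le\Delta_k\le b|x|^2$ and $a|x|\le|Su_k|\le b|x|$. For small $\gamma$, (8) gives the first estimate in (6). The second follows from $|x|\le C\rho_k$ and $\|u_k\|=\|u_*\|=1$. The third follows from $\Delta_{k+1}\le\Delta_k-c\rho_k^2\le q^2\Delta_k$. Finally, (6) and (8) give (7). $\square$

Let $n$ be the first index with $\Delta_n\le\min\{\gamma/2,a/(4c_0)\}$ in the exact iteration. For $k<n$ we have $\rho_k>0$, since otherwise the iteration would stall above $\lambda_*$. Thus $\dim V_n=n+1$ and $\lambda_0>\dots>\lambda_n$. By interlacing, these Ritz values are simple, so Theorem 2.1 applies with $K=n$.

Write $e_k=u_k^h-Eu_k$ and $d_k=|e_k|$. Assumption 2.1 gives $|x|\le C\|A^hx\|$ and $|(M^h)^{-1}x|\le C\|x\|$. Hence, for small $h$,

$$
d_k\le C\epsilon\quad(k\le n),\qquad \Delta_n^h\le\gamma,\qquad \lambda_k\le\lambda_*^h+\frac a{2c_0}\quad(k\ge n). \tag{9}
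$$

We fix the exact signs as in Lemma 2.1. After enlarging $C$, the last two estimates in (6) hold at all indices of the exact iteration, including $j=-1$.

**Lemma 2.2.** *Let $V$ be $H^h$ or one of the spaces $V_j^h$. Let $u$ be its lowest Ritz vector, with $\|u\|=1$, and let $P$ be the orthogonal projection onto $V$. For $k\ge n$ and $y\in V$,*

$$
\min_\pm|y\pm u|\le C\big(|P(T^h-\lambda_kB^h)y|+\big|\|y\|-1\big|\big).
$$

*Proof.* On the orthogonal complement of $u_*^h$, the Rayleigh quotient is at least $\lambda'=\lambda_*^h+a/c_0$. By the min-max principle, all Ritz values on $V$ but the first are at least $\lambda'$. Write $y=\beta u+y'$ with $(y',u)=0$. By (9),

$$
\langle(T^h-\lambda_kB^h)y,y'\rangle=\langle(T^h-\lambda_kB^h)y',y'\rangle\ge(1-\lambda_k/\lambda')\langle T^hy',y'\rangle\ge c|y'|^2.
$$

This bounds $|y'|$. Also $\big||\beta|-1\big|\le\big|\|y\|-1\big|+\|y'\|$. $\square$

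**Lemma 2.3.** *For $z,z'\in Z$ and $k\ge0$,*

$$
\big||Ez|-|z|\big|\le C\epsilon,\qquad |\langle Ez,Ez'\rangle-\langle z,z'\rangle|\le C\epsilon(|z|+|z'|+\epsilon), \tag{10}
$$

$$
(T^h-\lambda_kB^h)Eu_k=-Et_k+O(\epsilon),\qquad \|Eu_k\|=1+O(\epsilon), \tag{11}
$$

$$
|\lambda_k^h-\lambda_k|\le C(\epsilon+\rho_kd_k+d_k^2),\qquad |t_k^h-Et_k|+\operatorname{err}_k\le C(d_k+\epsilon). \tag{12}
$$

*For $k\ge j\ge n$,*

$$
Et_k-t_k^h=S^he_k+O\big(\epsilon+(\rho_k+d_k)d_k\big), \tag{13}
$$

$$
\rho_k+\rho_k^h+d_k\le C(\rho_j+d_j+\epsilon). \tag{14}
$$

*Proof.* The vector $y=(M^h)^{-1}EMz-Ez$ satisfies $|y|\le C\epsilon$, and $\langle Ez,Ez'\rangle=(EMz,Ez')-\langle y,Ez'\rangle$. Hence

$$
|\langle Ez,Ez'\rangle-\langle z,z'\rangle|\le\epsilon(|z|+|z'|)+C\epsilon|Ez'|.
$$

Taking $z'=z$ gives the first estimate in (10), and the second follows. In particular $d_k\le C$.

Since $r_k=-Mt_k$, the bounds on $\eta_h$ give

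$$
(T^h-\lambda_kB^h)Eu_k=(M^h)^{-1}Er_k+O(\epsilon)=-Et_k+O(\epsilon).
$$

With the bound on $\chi_h(u_k,u_k)$, this proves (11).

Substitute $u_k^h=Eu_k+e_k$ in $\lambda_k^h-\lambda_k=\langle(T^h-\lambda_kB^h)u_k^h,u_k^h\rangle$. By (10), $\langle Et_k,Eu_k\rangle=O(\epsilon)$ and $|Et_k|\le\rho_k+C\epsilon$. So (11) gives the first estimate in (12).

Equation (11) also gives

$$
Et_k-t_k^h=S^he_k-\Delta_k^hB^he_k-(\lambda_k^h-\lambda_k)B^hEu_k+O(\epsilon).
$$

This bounds $|t_k^h-Et_k|$ as claimed. The bound for $\operatorname{err}_k$ follows from (10) and $(M^h)^{-1}Er_k=-Et_k+O(\epsilon)$. For $k\ge n$ we have $\Delta_k^h\le C\rho_k^h\le C(\rho_k+d_k+\epsilon)$, which proves (13).

By (11) and Lemma 2.2 with $V=H^h$, the vector $Eu_k$ is within $C(\rho_k+\epsilon)$ of one of $\pm u_*^h$. By (6), $u_k^h$ is within $C\rho_k^h$ of one of $\pm u_*^h$. Finally, $\rho_k\le C\rho_j$ and $\rho_k^h\le C\rho_j^h\le C(\rho_j+d_j+\epsilon)$. This proves (14). $\square$

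If some exact residual vanishes, take for $n$ the first index at which it does. The preceding arguments are unchanged, and (9) and (14) give $\sup_kd_k\le C\epsilon$. Theorem 2.2 then follows from (12). From now on we assume that $\rho_k>0$ for all $k$ in the exact iteration.

We measure the distance between the search spaces by

$$
\omega_j=\operatorname{dist}(Et_j,V_{j+1}^h),\qquad \sigma_k=\sum_{j=-1}^{k-1}(\epsilon+\omega_j).
$$

**Lemma 2.4.** *For $l\ge k\ge n$ we have $|P_k^hEt_l|\le C\sigma_k$. Moreover, there is $C_2>1$ such that*

$$
d_k\le C\sigma_k,\qquad \sigma_k\le C_2^k\epsilon\qquad(k\ge0). \tag{15}
$$

*Proof.* Let $C_1\ge1$ be a large constant. If $\rho_{k-1}\le C_1\sigma_k$, the first claim follows from $|Et_l|\le\rho_l+C\epsilon$.

Otherwise, put $x_j=P_{j+1}^hEt_j/\rho_j$ for $-1\le j<k$. For these $j$ we have $\rho_j\ge c\rho_{k-1}\ge c\epsilon$. The $t_j$ are mutually orthogonal. So, by (10), the Gram matrix of the vectors $Et_j/\rho_j$ differs from the identity in norm by at most $C(k+1)\epsilon/\rho_{k-1}\le C/C_1$. Also

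$$
\sum_j|x_j-Et_j/\rho_j|\le C\sigma_k/\rho_{k-1}\le C/C_1.
$$

For large $C_1$, the Gram matrix of the $x_j$ is therefore at least $I/4$. Since $\dim V_k^h\le k+1$, they form a basis of $V_k^h$. Using (10) and $\rho_l+\epsilon\le C\rho_j$, we obtain

$$
|P_k^hEt_l|\le2\sum_j|\langle Et_l,x_j\rangle|\le C\sum_j(\epsilon+\omega_j)=C\sigma_k.
$$

Now write $u_k=\sum_{j<k}c_{kj}t_j$. The coefficient $c_{k,-1}$ is bounded. For $j\ge0$, so is $c_{kj}=\langle u_k-u_j,t_j\rangle/\rho_j^2$, by (6). Hence

$$
y=\sum_{j<k}c_{kj}P_{j+1}^hEt_j\in V_k^h
$$

satisfies $|y-Eu_k|\le C\sigma_k$. By (11) and the first claim, Lemma 2.2 applied to $y$ gives $d_k\le C\sigma_k$ for $k\ge n$. For $k<n$ use (9).

Finally, $\sigma_0=\epsilon$, and (12) gives $\omega_k\le|Et_k-t_k^h|\le C\sigma_k$. Thus $\sigma_{k+1}\le C_2\sigma_k$. $\square$

### 2.4. The Three-Term Recurrence

The next lemma quantifies the familiar resemblance between the late Davidson iteration and conjugate gradients [Stathopoulos and Saad, 1998].

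**Lemma 2.5.** *Consider the exact or a discrete iteration, and omit the superscript. Let $n\le m<K$ and $\rho_m\le\theta\le c_1K^{-2}$, where $c_1$ is a sufficiently small constant. Put $Q=I-P_m$. There is a self-adjoint operator $\widehat S$ on $V_m^\perp$, with $0\le\widehat S\le b$, such that*

$$
\widehat SQx=QSx+O(\theta|x|+|P_mSx|)\qquad\text{for all }x, \tag{16}
$$

$$
\operatorname{dist}(\widehat SQx,V_{k+1})\le C\theta K|x|\qquad(x\in V_k,\ m\le k\le K). \tag{17}
$$

*For the exact iteration, write $s_k=\sum_{j=-1}^k\beta_{kj}t_j$ and $\ell_k=\rho_{k+1}/\rho_k$. Then $|\beta_{kj}|\le C$, and there are $D_m,\dots,D_{K-1}\in[c,C]$ such that*

$$
\beta_{kj}=D_k\rho_k^2/\rho_j^2+O(\theta K^2)\qquad(m\le j\le k<K). \tag{18}
$$

*The symmetric tridiagonal matrix $J$ with entries*

$$
J_{mm}=\frac1{D_m},\qquad J_{kk}=\frac1{D_k}+\frac{\ell_{k-1}^2}{D_{k-1}},\qquad J_{k,k-1}=-\frac{\ell_{k-1}}{D_{k-1}}\qquad(m<k<K)
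$$

*has no eigenvalue below $a-C\theta K^2$.*

*Proof.* Statements (16) and (17) do not depend on signs, so we choose the signs of Lemma 2.1. If $x\perp u_m$, then $|\langle x,u_*\rangle|\le C\theta|x|$. Therefore $\langle Sx,x\rangle\ge(a-C\theta^2)|x|^2$.

Let $W=V_m\cap u_m^\perp$, with projection $P_W$, and let $S_W=P_WS|_W$. On $V_m^\perp$ define the Schur complement

$$
\widehat S=QSQ-QSS_W^{-1}P_WSQ .
$$

Since $\langle\widehat Sx,x\rangle=\min_{w\in W}\langle S(x+w),x+w\rangle$, its spectrum lies in $[a-C\theta^2,b]$. For $x\in W\oplus V_m^\perp$,

$$
\widehat SQx=QSx-QSS_W^{-1}P_WSx,
$$

as one checks on each summand. For general $x$, remove the component along $u_m$ and use $|Su_m|\le C\theta$. This proves (16).

If a discrete residual vanishes at an index at most $m$, then (17) is trivial. If one first vanishes between $m$ and $K$, it suffices to prove (17) with that index in place of $K$. We may therefore assume that $\rho_k>0$ for $k<K$.

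Put $v_k=t_k/\rho_k$ and $p_k=Qs_k/\rho_k\in\operatorname{Span}(v_m,\dots,v_k)$. By (7) and (16),

$$
\widehat Sp_k=v_k-t_{k+1}/\rho_k+O(\theta)\qquad(m\le k<K). \tag{19}
$$

We use the orthonormal vectors $v_m,\dots,v_{K-1}$ as a basis of their span. Let $G$ be the matrix of the compression of $\widehat S$, and let $U$ be the upper triangular matrix with columns $p_k$. Let $L$ be unit lower bidiagonal, with $L_{k+1,k}=-\rho_{k+1}/\rho_k$. Then (19) gives, in the spectral norm,

$$
GU=L+O(\theta K). \tag{20}
$$

The nonzero entries of $L^{-1}$ are $\rho_i/\rho_j$ for $i\ge j$. So $\|L^{\pm1}\|\le C$ by (6), and then $\|U^{\pm1}\|\le C$ by (20). If $x\in V_k$, it follows that $Qx$ is a combination of $p_m,\dots,p_{k-1}$ with coefficients $O(|x|)$. Now (19) gives (17).

The symmetric matrix $U^TGU$ has spectrum in $[c,C]$. Let $D$ be its diagonal. By (20), $U^TGU$ is within $O(\theta K)$ of the lower triangular matrix $U^TL$, so all its off-diagonal entries are $O(\theta K)$. Hence $U^TL=D+O(\theta K^2)$. Together with (20), this gives

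$$
U=L^{-T}D+O(\theta K^2),\qquad G=LD^{-1}L^T+O(\theta K^2).
$$

The first relation proves (18), because $\beta_{kj}=\rho_kU_{jk}/\rho_j$ for $j\ge m$. The second proves the eigenvalue bound, because $J=LD^{-1}L^T$. Finally, $|\beta_{kj}|\le|s_k|/\rho_j\le C$ for all $j\le k$. $\square$

The exponent in Theorem 2.2 comes from the following inequality.

**Lemma 2.6.** *Let $F$ be a real polynomial of degree $N\ge1$ whose zeros $z_i$ are real and satisfy $z_i\ge a(1-\frac1{2N^2})$. Suppose that $|F(x)|\ge\min_i|x-z_i|$ on $[a,b]$. Then*

$$
\max_{0\le z\le b}|F(z)|\le CN^{\Lambda-1}|F(0)|^\Lambda,
$$

*where $C$ depends only on $a$ and $b$.*

*Proof.* By scaling we may take $a=1$ and $b=\kappa$. We construct a positive measure $\mu$ on $[1,\kappa]$, of mass $\Lambda-1$ and with density at most $C(x-1)^{-1/2}$, such that

$$
\log|z-t|+\int\log|x-t|\,d\mu(x)\le\Lambda\log t+C\sqrt\delta \tag{21}
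$$

whenever $0\le z\le\kappa$, $0<\delta\le1/2$ and $t\ge1-\delta$.

If $t\ge\kappa/2$, then $|z-t|\le t$ and $|x-t|\le t$, so (21) holds for any such measure. If $t<\kappa/2$, then $|z-t|\le\kappa-t$. It is therefore enough to show that

$$
\Phi(t)=\Lambda\log|t|-\log|\kappa-t|-\int\log|x-t|\,d\mu(x)\ge-C\sqrt\delta\qquad(1-\delta\le t<\kappa/2).
$$

For $\kappa\le2$ this holds with $\mu=0$.

Let $\kappa>2$, and let $s_0$ attain the minimum in (2). Then

$$
\cosh\Lambda s_0=\sqrt{\kappa-1}\,\sinh s_0,\qquad \Lambda\sinh\Lambda s_0=\sqrt{\kappa-1}\,\cosh s_0.
$$

Put $\xi=\coth^2s_0$. These equations give $1<\xi<\kappa$ and

$$
\frac{\xi+1}{\xi-1}=\cosh2s_0,\qquad \frac{2\kappa-\xi-1}{\xi-1}=\cosh2\Lambda s_0,\qquad \frac{\xi(\kappa-1)}{\kappa-\xi}=\Lambda^2. \tag{22}
$$

Let $\psi(t)=\sqrt{(t-\xi)/(t-1)}$ be the branch that is analytic off $[1,\xi]$ and has $\psi(\infty)=1$. Define

$$
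\Psi(t)=\frac{\kappa\,\psi(t)}{\psi(\kappa)\,t(\kappa-t)},\qquad
d\mu(x)=\frac{\kappa}{\pi\psi(\kappa)\,x(\kappa-x)}\sqrt{\frac{\xi-x}{x-1}}\,dx\quad\text{on }(1,\xi).
$$

The residue of $\Psi$ at $\kappa$ is $-1$. Its residue at $0$ is $\psi(0)/\psi(\kappa)=\Lambda$, by (22). Its boundary values on $(1,\xi)$ from above and below are $\pm i\pi\,d\mu/dx$. Cauchy's formula gives

$$
\Psi(t)=\frac\Lambda t-\frac1{t-\kappa}-\int\frac{d\mu(x)}{t-x}.
$$

Since $\Psi(t)=O(t^{-2})$ at infinity, $\mu$ has mass $\Lambda-1$.

The function $\Phi$ is continuous on $(0,\kappa)$, and $\Phi'(t)=\operatorname{Re}\Psi(t+i0)$ there, except at $1$ and $\xi$. Hence $\Phi$ is constant on $[1,\xi]$ and increasing on $[\xi,\kappa)$. It is at least $\Phi(1)-C\sqrt\delta$ on $[1-\delta,1]$.

To find $\Phi(1)$, integrate $\Phi$ against the arcsine distribution of $[1,\xi]$. The mean of $\log|t-x|$ under that distribution is $\log\frac{\xi-1}4$ for $x\in[1,\xi]$. For real $x$ outside the interval it is larger by $\operatorname{arccosh}\frac{|2x-\xi-1|}{\xi-1}$. By (22),

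$$
\Phi(1)=\Lambda\cdot2s_0-2\Lambda s_0=0.
$$

This proves (21).

Sum (21) over $t=z_1,\dots,z_N$, with $\delta=1/(2N^2)$. The leading coefficient of $F$ cancels because $\mu$ has mass $\Lambda-1$, and we obtain

$$
\log|F(z)|+\int\log|F|\,d\mu\le\Lambda\log|F(0)|+C.
$$

The set where $\min_i|x-z_i|<s/N$ has length at most $2s$, and hence $\mu$-measure at most $C\sqrt s$. The hypothesis on $F$ therefore gives $\int\log|F|\,d\mu\ge-(\Lambda-1)\log N-C$. $\square$

### 2.5. Proof of the Uniform Estimate

**Proposition 2.1.** *There is $\nu$ such that*

$$
d_k\le C(k+1)^\nu\,\epsilon\,\rho_{k-1}^{\,1-\Lambda}\qquad(k\ge0). \tag{23}
$$

*Proof.* Put $w_k=\rho_{k-1}^{1-\Lambda}$. Then $w_k\ge c$, and $w_j\le Cw_k$ for $j\le k$. We prove (23) at $k=K$. By (15), we may assume that $K$ exceeds a large constant.

*Step 1: the early iterations.* Set

$$
\theta=K^{-\Lambda-5},\qquad m=n+\big\lceil(\Lambda+6)\log K/|\log q|\big\rceil<K.
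$$

By (15), $\sigma_m\le CK^{\nu_1}\epsilon$ for a constant $\nu_1$. Let $\nu=\nu_1+\Lambda+6$. If $K^\nu\epsilon>1$, then (23) follows from $d_K\le C$. Otherwise $\rho_m+\sigma_m\le C\theta/K$, and (14) gives

$$
\rho_k+\rho_k^h+d_k\le\theta\qquad(k\ge m). \tag{24}
$$

Lemma 2.5 now applies to both iterations. We take $Q$ and $\widehat S$ from the **discrete** iteration, and $\beta_{kj}$, $D_k$, $\ell_k$ and $J$ from the **exact** iteration.

*Step 2: a recurrence for the errors.* Let $j\ge m$. By (13) and (24),

$$
Et_j-t_j^h=S^he_j+O(\epsilon+\theta d_j).
$$

We have $P_m^ht_j^h=0$, and $P_m^hEt_j=O(\sigma_m)$ by Lemma 2.4. Hence $P_m^hS^he_j=O(\sigma_m+\theta d_j)$, and (16) gives

$$
Et_j-t_j^h=\widehat SQe_j+O(\sigma_m+\theta d_j). \tag{25}
$$

We construct vectors $y_m,\dots,y_K\in(V_m^h)^\perp$ with $e_k-y_k\in V_k^h$. Start with $y_m=Qe_m$. Given $y_m,\dots,y_k$ with $k<K$, put

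$$
g_k=\sigma_m+\theta\max_{m\le j\le k}(d_j+|y_j|).
$$

Apply (17) to $e_j-y_j$ and use (25). This gives

$$
Et_j\equiv\widehat Sy_j+O(Kg_j)\pmod{V_{j+1}^h}\qquad(m\le j\le k). \tag{26}
$$

Modulo $V_{k+1}^h$ we have

$$
e_{k+1}\equiv e_k-Es_k\equiv y_k-\sum_{j=-1}^k\beta_{kj}Et_j.
$$

Modulo the same space, the terms with $j<m$ add up to $O(\sigma_m)$. For the other terms we use (18) and (26). It follows that there is $f_k\in(V_m^h)^\perp$, with $|f_k|\le CK^3g_k$, for which

$$
y_{k+1}=y_k-D_k\rho_k^2\sum_{j=m}^k\rho_j^{-2}\,\widehat Sy_j+f_k \tag{27}
$$

satisfies $e_{k+1}-y_{k+1}\in V_{k+1}^h$. This completes the construction.

*Step 3: solving the recurrence.* Divide (27) by $D_k\rho_k^2$ and subtract the same equation at index $k-1$. The result is

$$
y_{k+1}=D_k(J_{kk}-\widehat S)y_k-D_kD_{k-1}J_{k,k-1}^2\,y_{k-1}+\varphi_{k+1},
$$

where $\varphi_{k+1}=f_k-(D_k/D_{k-1})\ell_{k-1}^2f_{k-1}$. Terms with index $m-1$ are omitted when $k=m$. Set $\varphi_m=y_m$.

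Let $J_{[j,k)}$ be the principal submatrix of $J$ with indices $j,\dots,k-1$. The recurrence for tridiagonal determinants gives

$$
y_k=\sum_{j=m}^kR_{kj}(\widehat S)\varphi_j,\qquad R_{kj}(z)=D_j\cdots D_{k-1}\det(J_{[j,k)}-z),\qquad R_{kk}=1. \tag{28}
$$

At $z=0$ the recurrence can be summed explicitly. We find $R_{km}(0)=1$ and, for $j>m$,

$$
R_{kj}(0)=\sum_{i=j-1}^{k-1}\frac{D_i\rho_i^2}{D_{j-1}\rho_{j-1}^2}\le C.
$$

For $j<k$ consider

$$
F(z)=\frac{\det(J_{[j,k)}-z)}{\prod_{i=j+1}^{k-1}|J_{i,i-1}|}=\frac{\rho_j}{D_{k-1}\rho_{k-1}}R_{kj}(z).
$$

The upper right entry of $(J_{[j,k)}-x)^{-1}$ has modulus $1/|F(x)|$. So $|F(x)|$ is at least the distance from $x$ to the zeros of $F$. By Lemma 2.5, these zeros are at least $a-C\theta K^2\ge a(1-\frac1{2K^2})$. Lemma 2.6 applies, with $|F(0)|\le C\rho_j/\rho_{k-1}$, and yields

$$
\max_{0\le z\le b}|R_{kj}(z)|\le CK^{\Lambda-1}(\rho_j/\rho_{k-1})^{\Lambda-1}\le CK^{\Lambda-1}w_k/w_j. \tag{29}
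$$

The final bound also holds for $j=k$.

*Step 4: closing the estimate.* Let $\Omega=\max_{m\le k\le K}(d_k+|y_k|)/w_k$ and $\Gamma=\sigma_m+\theta\Omega$. Then $g_k\le C\Gamma w_k$ and $|\varphi_j|\le CK^3\Gamma w_j$. For $j=m$ this uses $|y_m|\le d_m\le C\sigma_m$.

Since $0\le\widehat S\le b$, (28) and (29) give

$$
|y_k|\le CK^{\Lambda+3}\Gamma w_k.
$$

By (26), $\omega_j\le b|y_j|+CKg_j$ for $m\le j<K$. Summing and using (15), we get

$$
d_k\le C\sigma_k\le CK^{\Lambda+4}\Gamma w_k\qquad(m\le k\le K).
$$

Therefore $\Omega\le CK^{\Lambda+4}\sigma_m+(C/K)\Omega$. For large $K$ this implies $\Omega\le CK^\nu\epsilon$, which proves (23). $\square$

*Proof of Theorem 2.2.* Let $K$ be the first index with $\rho_K\le\epsilon^\alpha$. For small $h$ we have $n\le K\le C|\log\epsilon|$. If $k\le K$, then $\rho_{k-1}>\epsilon^\alpha$, and (23) gives

$$
d_k\le C|\log\epsilon|^\nu\epsilon^{1+\alpha(1-\Lambda)}=C\epsilon^\alpha|\log\epsilon|^\nu.
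$$

By (14) with $j=K$, the same bound holds for $k>K$. With (12), this proves (3).

For (4) we use the first estimate in (12). The term $d_k^2$ is at most $C\epsilon^{2\alpha}|\log\epsilon|^{2\nu}$, and so is $\rho_kd_k$ when $k>K$. This quantity is $O(\epsilon)$ if $\kappa<9$. For $k\le K$,

$$
\rho_kd_k\le C(k+1)^\nu\epsilon\,\rho_{k-1}^{2-\Lambda}.
$$

If $\kappa<9$, then $\Lambda<2$, and the right side is $O(\epsilon)$ by the geometric decay of $\rho_k$. If $\kappa\ge9$, it is at most $C\epsilon^{2\alpha}|\log\epsilon|^\nu$. This proves (4).

Now suppose that $S-\zeta I$ is compact for a scalar $\zeta$. The vectors $v_k=t_k/\rho_k$ are orthonormal, so $|(S-\zeta I)v_k|\to0$. Since $s_k\perp v_{k+1}$, (7) gives

$$
\rho_{k+1}=-\langle s_k,(S-\zeta I)v_{k+1}\rangle+O(\rho_k^2)=o(\rho_k). \tag{30}
$$

The first index $K$ with $\rho_K\le\epsilon$ is therefore $o(|\log\epsilon|)$. By (14) and (15), $\sup_kd_k\le CC_2^K\epsilon=\epsilon^{1-o(1)}$. Also $\rho_kd_k\le C\epsilon\rho_kC_2^k\le C\epsilon$. Now (12) gives (5). $\square$

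The theorem controls iteration counts for tolerances that shrink with $h$. Let $N(\tau)$ and $N^h(\tau)$ be the first indices $k\ge0$ with $\rho_k\le\tau$ and $\rho_k^h\le\tau$, respectively.

**Corollary 2.1.** *Under the hypotheses of Theorem 2.2 there is $C$ such that, for small $h$,*

$$
|N^h(\tau)-N(\tau)|\le C\qquad\text{for all }\tau\ge C\epsilon^\alpha|\log\epsilon|^\nu .
$$

*In the compact case there is $\tau_0>0$ such that, for each $\alpha'<1$ and all sufficiently small $h$, $|N^h(\tau)-N(\tau)|\le1$ whenever $\epsilon^{\alpha'}\le\tau\le\tau_0$.*

*Proof.* In both ranges $\sup_k|\rho_k^h-\rho_k|\le\tau/2$. Hence $N^h(\tau)$ and $N(\tau)$ both lie between $N(3\tau/2)$ and $N(\tau/2)$. By (6), these two numbers differ by at most a constant. For small $\tau$ they differ by at most one if (30) holds or if the exact iteration terminates. $\square$

### 2.6. Comparison with Convergence and Perturbation Results

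Convergence bounds for preconditioned eigensolvers that can be made independent of $h$ are well known [Knyazev, 1986; Oliveira, 1999; Ovtchinnikov, 2003]. There are also results at the operator level [Rohwedder et al., 2011]. These compare an iteration with its own limit, and Lemma 2.1 is an elementary result of that type. Theorem 2.2 compares two iterations at every step. The compactness argument in (30) is in the tradition of [Winther, 1980; Moret, 1997].

The sensitivity of a Krylov space of fixed dimension is studied in [Carpraux et al., 1996]. That a small change in the spectral measure can strongly alter later Krylov iterates is known from [Greenbaum, 1989; O'Leary et al., 2007], and § 3.2 uses this mechanism.

Solving a perturbed three-term recurrence with associated polynomials, as in (28), is standard. It is used in [Chen and Trogdon, 2023], where the stability of the Lanczos algorithm is tied to the growth of orthogonal polynomials for regular spectral distributions. Lemma 2.6 uses standard tools of logarithmic potential theory [Stahl and Totik, 1992] and requires no such regularity. We know of no earlier estimate for the Davidson algorithm that has an order in $h$ and is uniform in $k$.

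## 3. Examples

### 3.1. An Integro-differential Equation

The first example of [Kelley et al., 2020] has $H=L^2[0,1]$, $X=\{u\in C^2[0,1]:u(0)=u(1)=0\}$, $Y=C[0,1]$, and

$$
Mu=-u'',\qquad A=M+\mathcal K,\qquad \mathcal Ku(x)=-\int_0^1e^{|x-y|/2}u(y)\,dy.
$$

The starting vector is a multiple of $x(1-x)$. The discretization uses central differences and the trapezoid rule, and $E$ is evaluation at the interior nodes. As noted in that paper, Assumption 1.1 holds. We verify the other two assumptions.

*Stability.* The exact and discrete integral operators are symmetric and have norm less than $2$. For $h=0$ and for small $h$, the first eigenvalue of $M^h$ lies in $[9,10]$ and the others exceed $28$. This gives part 1 of Assumption 2.1. It also shows that $\lambda_*^h\in[7,12]$ and that the other eigenvalues of $A^h$ exceed $26$. Since $\|(A^h-\lambda_*)Eu_*\|\to0$, we have $\lambda_*^h\to\lambda_*$.

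As quadratic forms, $A^h-\lambda_*^h\le M^h$. On the complement of the first eigenvector of $M^h$ we have $A^h-\lambda_*^h\ge M^h-14\ge M^h/2$. By the min-max principle we may take $a=1/2$ and $b=1$. Thus $\kappa=2$ and $\alpha=1$.

*Consistency.* The operator $S-I=M^{-1}(\mathcal K-\lambda_*)$ is compact on $H_0^1$, and so is $B$. The first statement of Lemma 2.1, which does not use Assumption 2.2, gives $\rho_k\to0$. By compactness, $\lim\lambda_k$ is an eigenvalue of $A$. It is at most $\lambda_0\le12$, so it equals $\lambda_*$.

Splitting the integral at $y=x$ shows that $\mathcal K$ is bounded on $H^s(0,1)$ for every integer $s\ge0$. We have

$$
t_k=-u_k-M^{-1}(\mathcal K-\lambda_k)u_k,\qquad u_k=\sum_{j<k}c_{kj}t_j,
$$

and the $c_{kj}$ are bounded, as in the proof of Lemma 2.4. Induction gives $\|t_k\|_{H^{17}}\le C^{k+2}$. By interpolation between $H^1$ and $H^{17}$,

$$
\|t_k\|_{H^5}\le C^{k+2}\rho_k^{3/4}\le C'\rho_k^{1/2}.
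$$

The last step uses (30), which concerns only the exact iteration; the step is trivial if that iteration terminates. Summing gives $\|u_k\|_{H^5}\le C$. Hence $\|z\|_{C^4}\le C|z|^{1/2}$ on $Z$.

The kink of the kernel falls on a node, and every $z'\in Z$ vanishes at the endpoints. The usual truncation estimates therefore give

$$
\eta_h(z)\le Ch^2\|z\|_{C^4},\qquad \chi_h(z,z')\le Ch^2\|z\|_{C^4}\|z'\|_{C^4}.
$$

So Assumption 2.2 holds with $\epsilon=Ch^2$, and Theorem 2.2 gives

$$
\sup_k\operatorname{err}_k\le Ch^2|\log h|^\nu,\qquad \sup_k|\lambda_k^h-\lambda_k|\le Ch^2.
$$

### 3.2. A Jacobi Operator: Sharpness of the Exponent

No order above $p$ is possible in general. For a matrix problem, take $A^h=A+h^pI$, $M^h=M$ and $E=(1+h^p)I$. The next theorem shows that the losses of order in (3) and (4) also occur.

**Theorem 3.1.** *Let $\kappa>2$ and $p>0$. There are a bounded operator $A$, a starting vector and a family of discretizations, with $M=I$ and $M^h=I$, that satisfy Assumptions 1.1, 2.1 and 2.2 with $a=1$, $b=\kappa$ and $\epsilon=Ch^p$, and that have the following property. For every small $h$ there is $k$ such that, for either sign of $u_k^h$,*

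$$
\|u_k^h-Eu_k\|\ge ch^{p\alpha},\qquad \|r_k^h-Er_k\|\ge ch^{p\alpha},\qquad \lambda_k^h-\lambda_k\ge ch^{2p\alpha}.
$$

*Proof.* We write $\asymp$ for two-sided bounds with constants independent of $h$ and of the indices. Take $s_0$ and $\xi$ from (22), and put

$$
\beta=(\xi-1)/4,\qquad q=e^{-2s_0},\qquad R=q^{-\Lambda}.
$$

Then $(\xi+1)/2=\beta(q+q^{-1})$ and $\kappa-(\xi+1)/2=\beta(R+R^{-1})$.

*The exact problem.* Let $\mathsf e_0,\mathsf e_1,\dots$ be the standard basis of $\ell^2$. Let $\mathcal J_0$ be tridiagonal, with diagonal entries $(\xi+1)/2$ and off-diagonal entries $-\beta$. Its spectrum is $[1,\xi]$. The operator

$$
\mathcal J=\mathcal J_0-(\beta/q)\,\mathsf e_0\mathsf e_0^T
$$

annihilates $(q^j)_{j\ge0}$. The perturbation is negative and has rank one, so $0$ is simple and the rest of the spectrum lies in $[1,\xi]$.

Set $X=Y=H=\ell^2\oplus\mathbb R\mathsf f$, where $\|\mathsf f\|=1$, and $A=I+(\mathcal J\oplus\kappa)$. Start from $\mathsf e_0$. With $M=I$, Algorithm 1 generates Krylov spaces. Thus $V_k=\operatorname{Span}(\mathsf e_0,\dots,\mathsf e_k)$ and $r_k=\pm\rho_k\mathsf e_{k+1}\ne0$. Also $\Delta_k\asymp\operatorname{dist}(u_*,V_k)^2\asymp q^{2k}$, so $\rho_k\asymp q^k$ by Lemma 2.1.

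*The discretization.* Let $N=\lceil1/h\rceil$ and $\delta=h^p$. Let $\Pi$ be the orthogonal projection onto $H^h=V_N\oplus\mathbb R\mathsf f$, and put $A^h=\Pi A|_{H^h}$. Let $E$ be $\Pi$ followed by the rotation in the plane of $\mathsf e_0$ and $\mathsf f$ that sends $\mathsf e_0$ to $(\mathsf e_0+\delta\mathsf f)/\sqrt{1+\delta^2}$. Assumption 1.1 follows from the strong convergence $E\to I$.

The compression of $\mathcal J$ to $V_N$ has lowest eigenvalue $\Delta_N=O(q^{2N})$. By rank-one interlacing, its other eigenvalues lie between $\xi$ and

$$
(\xi+1)/2-2\beta\cos\frac{\pi}{N+2}\ge1+cN^{-2}.
$$

So Assumption 2.1 holds with $a=1$ and $b=\kappa$.

Every $z\in Z$ satisfies $\|(I-\Pi)z\|\le Cq^N$. Indeed, $u_k$ and $t_k$ lie in $V_N$ for $k<N$, while $u_k-u_*$ and $t_k$ are $O(q^N)$ for $k\ge N$. Hence $\eta_h(z)\le C(\delta+q^N)$ and $\chi_h(z,z')\le Cq^N\|z\|$. This verifies Assumption 2.2.

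*The lower bounds.* Let $\pi_j$ be the polynomial of degree $j$ with $\pi_j(\mathcal J)\mathsf e_0=\mathsf e_j$, and let $g_j=\pi_j(\kappa)$. Then

$$
g_0=1,\qquad g_1=-(R+R^{-1}+q^{-1}),\qquad g_{j+1}=-(R+R^{-1})g_j-g_{j-1}\quad(j\ge1),
$$

so $|g_j|\asymp R^j$. Put $g^{(k)}=\sum_{j\le k}g_j\mathsf e_j$. For $k\le N$, the discrete Krylov space is

$$
V_k^h=\{x+\delta(g^{(k)},x)\mathsf f:\ x\in V_k\}.
$$

Let $k$ be the largest index with $\delta\|g^{(k)}\|\le1$. Then $R^k\asymp\delta^{-1}$ and $q^k\asymp\delta^\alpha$, and $k<N$ for small $h$. The sequence $(g_j)$ solves $\mathcal Jg=\kappa g$ row by row. Pairing it with the finitely supported vector $(\mathcal J-\Delta_k)u_k=\pm\rho_k\mathsf e_{k+1}$ gives $(\kappa-\Delta_k)(g^{(k)},u_k)=\pm\rho_kg_{k+1}$. Therefore

$$
\delta\,|(g^{(k)},u_k)|\asymp\delta^\alpha. \tag{31}
$$

In particular, the trial vector $u_k+\delta(g^{(k)},u_k)\mathsf f$ shows that $\lambda_k^h\to1$ as $h\to0$. Also $\lambda_k\to1$.

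Write $u_k^h=\vartheta u_k+y$, where $y=x+\zeta\mathsf f$, $x\in V_k$ and $x\perp u_k$. Since $\zeta=\delta(g^{(k)},\vartheta u_k+x)$,

$$
|\vartheta|\,\delta\,|(g^{(k)},u_k)|\le|\zeta|+\|x\|\le\sqrt2\,\|y\|.
$$

With $\vartheta^2+\|y\|^2=1$ and (31), this gives $\|y\|\ge c\delta^\alpha$.

The other Ritz values of $A$ on $V_k$ are at least $2$, so $(Ay,y)\ge2\|y\|^2$. Moreover, $y$ is orthogonal to $u_k$, $r_k$ and $Au_k$. For small $h$ it follows that

$$
\|u_k^h-u_k\|\ge\|y\|,\qquad \lambda_k^h-\lambda_k=((A-\lambda_k)y,y)\ge\tfrac12\|y\|^2,
$$

$$
(r_k^h-r_k,y)=((A-\lambda_k^h)y,y)\ge\tfrac12\|y\|^2.
$$

Finally, $\|Eu_k-u_k\|+\|Er_k-r_k\|\le C\delta$. This is $o(\delta^\alpha)$ because $\alpha<1$, and the three bounds follow. $\square$

## 4. Conclusions

Under the hypotheses of Theorem 2.1, a fixed number of generalized Davidson iterates inherit the order $p$ of the discretization. For the symmetric problems of Theorem 2.2, the worst-case orders over the entire iteration are $p\,\alpha(\kappa)$ for iterates and residuals in energy norms, and $p\min\{1,2\alpha(\kappa)\}$ for eigenvalues. Both are exact up to logarithmic factors. We have not determined whether those factors are needed. The uniform result does not cover nonsymmetric operators, variable preconditioners, or block and restarted variants.

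## References

E. L. Allgower, K. Böhmer, F. A. Potra, and W. C. Rheinboldt. A mesh-independence principle for operator equations and their discretizations. *SIAM J. Numer. Anal.*, 23:160–169, 1986.

J.-F. Carpraux, S. K. Godunov, and S. V. Kuznetsov. Condition number of the Krylov bases and subspaces. *Linear Algebra Appl.*, 248:137–160, 1996.

T. Chen and T. Trogdon. Stability of the Lanczos algorithm on matrices with regular spectral distributions. arXiv:2302.14842, 2023.

A. Greenbaum. Behavior of slightly perturbed Lanczos and conjugate-gradient recurrences. *Linear Algebra Appl.*, 113:7–63, 1989.

C. T. Kelley, J. Bernholc, E. L. Briggs, S. Hamilton, L. Lin, and C. Yang. Mesh independence of the generalized Davidson algorithm. *J. Comput. Phys.*, 409:109322, 2020.

A. V. Knyazev. *Computation of Eigenvalues and Eigenvectors in Mesh Problems: Algorithms and Error Estimates*. USSR Academy of Sciences, Moscow, 1986. English translation: arXiv:2612.00465.

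I. Moret. A note on the superlinear convergence of GMRES. *SIAM J. Numer. Anal.*, 34:513–516, 1997.

D. P. O'Leary, Z. Strakoš, and P. Tichý. On sensitivity of Gauss–Christoffel quadrature. *Numer. Math.*, 107:147–174, 2007.

S. Oliveira. On the convergence rate of a preconditioned subspace eigensolver. *Computing*, 63:219–231, 1999.

E. Ovtchinnikov. Convergence estimates for the generalized Davidson method for symmetric eigenvalue problems II: The subspace acceleration. *SIAM J. Numer. Anal.*, 41:272–286, 2003.

T. Rohwedder, R. Schneider, and A. Zeiser. Perturbed preconditioned inverse iteration for operator eigenvalue problems with applications to adaptive wavelet discretization. *Adv. Comput. Math.*, 34:43–66, 2011.

H. Stahl and V. Totik. *General Orthogonal Polynomials*. Cambridge University Press, 1992.

A. Stathopoulos and Y. Saad. Restarting techniques for the (Jacobi-)Davidson symmetric eigenvalue methods. *Electron. Trans. Numer. Anal.*, 7:163–181, 1998.

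R. Winther. Some superlinear convergence results for the conjugate gradient method. *SIAM J. Numer. Anal.*, 17:14–17, 1980.
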